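# Characterization of the Semialgebraic Functions That Have a D-Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Bregman alternating direction method of multipliers (ADMM) of Yao and Lu assumes that the gradient of the smooth term is D-Lipschitz with respect to a kernel. We ask which functions satisfy this condition for at least one $C^1$ kernel, and we answer the question for $C^1$ semialgebraic functions on $\mathbb R^m$, in every dimension. A kernel exists if and only if a mixed $L^2$–$L^\infty$ norm of the oscillation of the gradient at scale $t$ is locally $o(\sqrt t)$. Within this class, a locally Hölder gradient of order greater than $1/2$ is sufficient, and it is also necessary for rank-deficient and block-separable losses. In the plane, a kernel exists exactly when the Hessian is locally square integrable. In particular, for rational $p>1$ and $m\ge2$, a nonconstant $\ell_p$ regression loss has a D-Lipschitz gradient for some kernel if and only if $p>3/2$, although it is L-smooth adaptable for every such $p$.

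**Keywords**

D-Lipschitz Gradient, Bregman Distance, L-Smooth Adaptability, Semialgebraic Function, Generalized Bregman ADMM

## 1. Introduction

Our question comes from the two-block problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t. } Ax+y=b, \tag{1.1}$$

where $f$ is proper and lower semicontinuous and $g:\mathbb R^m\to\mathbb R$ is continuously differentiable. ADMM [1] is a standard method for (1.1). Its nonconvex theory usually requires a globally Lipschitz $\nabla g$; see [2] for tight results in that setting.

Two weaker requirements use a convex kernel $h$ and its Bregman distance $D_h$. The pair $(g,h)$ is *L-smooth adaptable* if $Lh-g$ and $Lh+g$ are convex [3] [4]. The gradient of $g$ is *D-Lipschitz* [3] if

$$\|\nabla g(x)-\nabla g(y)\|\,\|x-y\|\le L\big(D_h(x,y)+D_h(y,x)\big)\quad\text{for all }x,y. \tag{1.2}$$

Tan and Guo [5] introduced a Bregman ADMM for gradients that are not globally Lipschitz, and Yao and Lu [6] added a relaxation factor. Yao and Lu observe that (1.2) implies L-smooth adaptability, and they assume (1.2) because their analysis needs the stronger property [6, Remark 2.3].

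The two conditions coincide when $m=1$. Moreover, the kernel is ours to choose, so one might expect that a larger kernel always turns the weaker condition into the stronger one. This leads to the question of this paper: **which functions $g$ satisfy (1.2) for at least one kernel?** We call them *D-admissible*.

Earlier work that we know treats a given kernel. Recent characterizations of relative smoothness for a given pair appear in [7] and [8]. The closest work on (1.2) concerns the diagonal case $g=h$, where (1.2) says that $\nabla h$ is $\delta$-monotone. Kovalev [9] and Kovalev and Maldonado [10] related such maps to quasiconformality. We know of no earlier criterion for the existence of a kernel in (1.2) beyond dimension one.

We give such a criterion for semialgebraic functions, the standard source of Kurdyka–Łojasiewicz functions in optimization. Let $Q_R=[-R,R]^m$, and put

$$\operatorname{osc}(y,t)=\max_{\|v\|\le t}\|\nabla g(y+v)-\nabla g(y)\|,\qquad M_{i,R}(s,t)=\max_{y\in Q_R,\ y_i=s}\operatorname{osc}(y,t),$$

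$$\Theta_R(t)=\sum_{i=1}^m\int_{-R}^{R}M_{i,R}(s,t)^2\,ds. \tag{1.3}$$

We prove that a $C^1$ semialgebraic $g$ is D-admissible if and only if $\Theta_R(t)=o(t)$ as $t\downarrow0$, for every $R$. Thus the gradient may be very rough at isolated points, but along a curve it must be better than $1/2$-Hölder.

Every convex $C^1$ function is L-smooth adaptable, with $h=g+\frac12\|\cdot\|^2$. Yet the convex function $|y_1|^{3/2}+|y_2|^{3/2}$ satisfies (1.2) for no kernel.

**Remark 1.1** Kernels in this paper are $C^1$, as in Definitions 2.4 and 2.7 of [6]. The convergence theorem of [6] also requires $\nabla h$ to be locally Lipschitz, which forces $\nabla g$ to be locally Lipschitz. Our results determine the reach of condition (1.2) itself, and we make no claim about the convergence of ADMM with rougher kernels.

The proofs use several known tools: convex control functions [11] [12], Gromov's derivative estimate [13] in the manner of [14], quasi-convex decomposition [15], interpolation on graded meshes [16], and smooth maxima [17]. Section 2 collects definitions and semialgebraic facts. Section 3 proves the criterion and its consequences, and Section 4 concludes.

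## 2. Preliminaries

Norms are Euclidean, and $B_R$ is the closed ball of radius $R$ centered at the origin. For a differentiable function $h$ we write

$$S_h(x,y)=D_h(x,y)+D_h(y,x)=\langle\nabla h(x)-\nabla h(y),x-y\rangle .$$

**Definition 2.1** A *kernel* on a convex set $Q$ is a convex $C^1$ function on $Q$. It *controls* a map $w$ on $Q$ if $\|w(x)-w(y)\|\,\|x-y\|\le S_h(x,y)$ for all $x,y\in Q$. A $C^1$ function $g$ on $\mathbb R^m$ is *D-admissible* if some kernel on $\mathbb R^m$ controls $\nabla g$.

**Remark 2.1** The constant $L$ in (1.2) can be absorbed into $h$. A sum of kernels controls the sum of the corresponding maps. With $e=(x-y)/\|x-y\|$, the control inequality reads

$$\|w(x)-w(y)\|\le\langle\nabla h(x)-\nabla h(y),e\rangle.$$

It therefore holds for a segment whenever it holds for each piece of a finite subdivision of that segment.

A family of sets or functions indexed by $\xi$ is *semialgebraic* if it is jointly semialgebraic in $\xi$ and the variables.

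**Lemma 2.1** ([18] [19]) The following statements hold.

i) Sets defined by first-order formulas from semialgebraic data are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic sets and functions admit $C^r$ cell decompositions for every $r$.

ii) Given $r$ and a semialgebraic family of real functions on subsets of $\mathbb R$, there is $N$ with the following property. The domain of each member is a union of at most $N$ points and open intervals, and on each interval the member is $C^r$ and monotone.

iii) A semialgebraic function on $(0,1]$ either vanishes near $0$ or is asymptotic to $ct^\kappa$ as $t\downarrow0$, for some $c\neq0$ and some $\kappa$.

**Lemma 2.2** ([15]) There is $M=M(n)$ with the following property. Every semialgebraic family of subsets of $\mathbb R^n$ splits into finitely many semialgebraic families such that any two points $x,y$ of a member are joined within that member by an arc of length at most $M\|x-y\|$.

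We need a standard consequence of this result.

**Lemma 2.3** Let $(X_\xi)$ be a semialgebraic family of subsets of $\mathbb R^n$ of dimension less than $n$. There are $q\ge1$, $\Lambda$, indices $l_1,\dots,l_q$, and semialgebraic families of $\Lambda$-Lipschitz functions $\theta_{\xi,i}:\mathbb R^{n-1}\to\mathbb R$ such that

$$X_\xi\subset\bigcup_{i=1}^q\{y:\ y_{l_i}=\theta_{\xi,i}(\hat y_{l_i})\}.$$

Here $\hat y_l$ denotes $y$ with its $l$-th coordinate deleted.

**Proof.** Use induction on an upper bound $d<n$ for the dimension. By choosing a maximal minor, we can write any $d$-plane as the graph, over a coordinate subspace $\mathbb R^I$ with $|I|=d$, of a matrix with entries in $[-1,1]$. Sort the $d$-dimensional $C^1$ points of $X_\xi$ according to such an $I$ for their tangent space, and apply cell decomposition with $\xi$ as parameter.

Apart from a family of smaller dimension, we obtain finitely many families of graphs of $C^1$ maps on open subsets of $\mathbb R^I$, with uniformly bounded derivatives. By Lemma 2.2, their domains split into pieces $P$ on which the maps are uniformly Lipschitz, say with constant $\Lambda$. Take one component $\theta$ of each map and extend it by $\inf_{x'\in P}\{\theta(x')+\Lambda\|x-x'\|\}$, or by $0$ if $P$ is empty. □

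**Lemma 2.4** Let $\phi\ge0$ be bounded and semialgebraic on $[-R,R]\times(0,1]$, and suppose that $\int\phi(s,t)\,ds=o(t^\kappa)$ with $\kappa>0$. Then there are $N,C,\delta>0$ such that, for all $t\in(0,1]$ and $\eta>0$:

i) the set $\{s:\phi(s,t)\ge\eta\}$ is a union of at most $N$ intervals, possibly points, of length at most $Ct^{\kappa+\delta}/\eta$;

ii) $\int\phi(s,t)\,ds\le Ct^{\kappa+\delta}$.

**Proof.** Let $W(t)$ be the supremum of $\eta|I|$ over all $\eta\geq0$ and all intervals $I$ on which $\phi(\cdot,t)\ge\eta$. This function is bounded and semialgebraic, and $W(t)\le\int\phi(s,t)\,ds=o(t^\kappa)$. Lemma 2.1 iii) gives $W(t)\le Ct^{\kappa+\delta}$, and Lemma 2.1 ii) then gives i). Next,

$$\int\phi(s,t)\,ds\le\int_0^{\sup\phi}\min\{2R,\ NCt^{\kappa+\delta}/\eta\}\,d\eta\le C't^{\kappa+\delta}\log(2/t).$$

This gives ii) after decreasing $\delta$. □

**Definition 2.2** For $u:\mathbb R^n\to\mathbb R$, let

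$$[u]=\inf\{\operatorname{Lip}(a)+\operatorname{Lip}(b):\ u=a-b,\ \ a,b\text{ convex on }\mathbb R^n\}.$$

This is a seminorm, and $\operatorname{Lip}(u)\le[u]$. It is finite for maxima and minima of finitely many affine functions. It is also finite for smooth compactly supported functions, since these become convex after adding a multiple of $\sqrt{1+\|y\|^2}$. The next lemma is a quantitative form of Hartman's composition rule [11].

**Lemma 2.5** $[\Phi(u_1,\dots,u_q)]\le3[\Phi]\sum_i[u_i]$.

**Proof.** Write $u_i=a_i-b_i$ with $a_i,b_i$ convex and Lipschitz. A convex $\Lambda$-Lipschitz function $A$ is a supremum of affine functions with coefficients in $[-\Lambda,\Lambda]$. Hence $A(u_1,\dots,u_q)+\Lambda\sum_i(a_i+b_i)$ is convex, and $[A(u_1,\dots,u_q)]\le3\Lambda\sum_i[u_i]$. Apply this to both convex parts of $\Phi$. □

## 3. Existence Analysis

**Assumption A.** The function $g:\mathbb R^m\to\mathbb R$ is $C^1$ and semialgebraic.

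No tameness is assumed of the kernel. We first derive the obstruction to its existence. The basic fact is that the curvature of $g$ in one direction is limited by the curvature of $h$ in every other direction.

**Lemma 3.1** Let $g$ and a kernel $h$ be $C^2$ and satisfy (1.2) on an open convex set. At any point of this set, put $G=\nabla^2g$ and $H=\nabla^2h$. Then, for every vector $v$ and every unit vector $e$,

$$\|Gv\|^2\le25L^2\langle Hv,v\rangle\langle He,e\rangle. \tag{3.1}$$

**Proof.** Letting $x\to y$ in (1.2) gives $\|Gz\|\|z\|\le L\langle Hz,z\rangle$ for all $z$. Put $a=\langle Hv,v\rangle$ and $b=\langle He,e\rangle$. We may assume $\langle v,e\rangle\ge0$, so that $\|v+re\|\ge r$ for $r>0$. Then

$$\|Gv\|\le\|G(v+re)\|+r\|Ge\|\le\frac Lr\big(\sqrt a+r\sqrt b\big)^2+Lrb .$$

The infimum over $r$ is $(2+2\sqrt2)L\sqrt{ab}\le5L\sqrt{ab}$. □

**Remark 3.1** Let $m\ge2$ and $b_i>0$. The Poisson loss $\sum_i(y_i-b_i\log y_i)$ is L-smooth adaptable to Burg's entropy $-\sum_i\log y_i$. This pair does not satisfy (1.2). Indeed, (3.1) with the first two coordinate vectors would give $b_1^2y_2^2\le25L^2y_1^2$ on the whole positive orthant.

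**Lemma 3.2** Let Assumption A hold. If a kernel $h$ controls $\nabla g$ on an open convex set containing $Q_{R+2}$, then $\Theta_R(t)=o(t)$.

**Proof.** Let $K=\max_{Q_{R+2}}\|\nabla h\|$. Let $\omega_h$ and $\omega_g$ be the moduli of continuity of $\nabla h$ and $\nabla g$ on $Q_{R+2}$. Convolve $g$ and $h$ with the same smooth probability density supported in $B_1$. The resulting functions $\tilde g,\tilde h$ satisfy (1.2) with $L=1$ near $Q_{R+1}$.

Let $\mu(y)$ be the smallest eigenvalue of $\nabla^2\tilde h(y)$. For $y\in Q_R$ and $\|v\|\le t\le1$, Lemma 3.1 and the Cauchy–Schwarz inequality give

$$\begin{aligned}\|\nabla\tilde g(y+v)-\nabla\tilde g(y)\|^2&\le25\,S_{\tilde h}(y+v,y)\int_0^1\mu(y+\rho v)\,d\rho\\&\le25\,t\,\omega_h(t)\int_0^1\mu(y+\rho v)\,d\rho .\end{aligned} \tag{3.2}$$

Fix $i$. Choose semialgebraic maps $y(s,t)$ and $v(s,t)$ that attain $M_{i,R}(s,t)$, so that $y_i(s,t)=s$. Let $P_t$ be the set of $s\in(-R,R)$ near which both maps are $C^2$ in $s$ and at which $|\partial_sv_i|<1/2$. Since $|v_i|\le t$, Lemma 2.1 ii) gives $\int|\partial_sv_i|\,ds\le2Nt$, with $N$ independent of $t$. Hence the complement of $P_t$ in $[-R,R]$ has measure at most $4Nt$.

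For $\rho\in[0,1]$, the curve $\gamma(s)=y(s,t)+\rho v(s,t)$ satisfies $\|\gamma'\|\ge1/2$ on $P_t$. Let $T=\gamma'/\|\gamma'\|$. Up to finitely many points, $P_t$ is a union of at most $N'$ intervals on which every coordinate of $T$ is monotone, where $N'$ is independent of $(t,\rho)$. On any compact subinterval $[a,b]$ of one of them,

$$\begin{aligned}\frac12\int_a^b\mu(\gamma)\,ds&\le\int_a^b\langle\nabla^2\tilde h(\gamma)\gamma',T\rangle\,ds\\&=\langle\nabla\tilde h(\gamma),T\rangle\Big|_a^b-\int_a^b\langle\nabla\tilde h(\gamma),T'\rangle\,ds\le(2+2m)K .\end{aligned}$$

Thus $\int_{P_t}\mu(\gamma)\,ds\le4(m+1)N'K$. Integrate (3.2) over $P_t$ and let the support of the density shrink to the origin. Adding the contribution of the complement of $P_t$, we obtain

$$\int_{-R}^RM_{i,R}(s,t)^2\,ds\le100(m+1)N'K\,t\,\omega_h(t)+4Nt\,\omega_g(t)^2=o(t).$$

This proves the lemma. □

The next three lemmas construct a kernel. The first is an approximation estimate that is uniform over a family.

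**Lemma 3.3** Let $(w_\xi)$ be a semialgebraic family of uniformly Lipschitz functions on $\mathbb R^n$, and let $R,\varepsilon>0$. There is $C$ such that, for every $\xi$ and $\sigma\in(0,1]$, there are smooth convex functions $a,b$ on $\mathbb R^n$ with

$$|w_\xi-(a-b)|\le\sigma\ \text{ on }[-R,R]^n,\qquad \operatorname{Lip}(a)+\operatorname{Lip}(b)\le C\sigma^{-\varepsilon}.$$

**Proof.** Smoothness can be arranged at the end by mollification. It therefore suffices to find an approximant $u$ with $[u]\le C\sigma^{-\varepsilon}$. We use induction on $n$, the case $n=0$ being trivial.

Assume that the functions are 1-Lipschitz, write $w=w_\xi$ and $Q=[-R,R]^n$, and fix an integer $r\ge1$ with $2/(r+1)\le\varepsilon$. All constants below are independent of $\xi$ and of the integer $J\geq1$.

*Step 1. Derivative bounds.* Call a point regular if it has a neighborhood on which $w$ is $C^{r+2}$ and each $\partial_l^jw$, for $1\le l\le n$ and $2\le j\le r+2$, has constant sign ($+$, $-$ or $0$). The remaining points form a closed set $\Sigma$ of dimension less than $n$. These sets form a semialgebraic family. We claim that

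$$|\partial_l^{r+1}w(y)|\le(4r)^r\operatorname{dist}(y,\Sigma)^{-r}\qquad(y\notin\Sigma). \tag{3.3}$$

Take $0<d\le\operatorname{dist}(y,\Sigma)$, and let $\varphi$ be the restriction of $w$ to the open segment of half-length $d$ centered at $y$ in the $l$-th direction. For $1\le j\le r$, the function $\varphi^{(j+1)}$ has constant sign and monotone modulus. Integrating it on the side of a point $\tau$ where the modulus is larger gives

$$|\varphi^{(j+1)}(\tau)|\le\frac2\rho\max_{[\tau-\rho,\tau+\rho]}|\varphi^{(j)}|.$$

Starting from $|\varphi'|\le1$, apply this $r$ times with $\rho=d/(2r)$ to obtain (3.3).

Cover $\Sigma$ by $q$ graphs as in Lemma 2.3, and truncate each $\theta_i$ to take values in $[-R-1,R+1]$. The graphs still cover $\Sigma\cap[-R-1,R+1]^n$. Put

$$z_i(y)=y_{l_i}-\theta_i(\hat y_{l_i}),\qquad\zeta(y)=\min_i|z_i(y)|,\qquad Z=2R+1 .$$

For $y\in Q$ we have $|z_i(y)|\le Z$ and

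$$\operatorname{dist}(y,\Sigma)\ge c\,\zeta(y),\qquad c=\min\{1/Z,\ 1/(1+\Lambda)\}. \tag{3.4}$$

*Step 2. Interpolation along one graph.* Fix $i$. Order the coordinates so that $y=(x,y_{l_i})$, and set $W(x,z)=w(x,\theta_i(x)+z)$. Divide $[-Z,Z]$ at the points $\pm a_j$, where

$$a_j=Z(j/J)^{r+1},\qquad 0\le j\le J.$$

The lengths $\ell_j=a_{j+1}-a_j$ satisfy $\ell_0=ZJ^{-r-1}$ and $\ell_j\le Ca_j/j$ for $j\ge1$. On each mesh interval, interpolate $W(x,\cdot)$ by a polynomial of degree at most $r$ at $r+1$ equally spaced nodes, including the endpoints. Let $\Pi_i(y)$ be the value of this interpolant at $z=z_i(y)$.

Since $W(x,\cdot)$ is 1-Lipschitz, the error on an interval of length $\ell_j$ is at most $C\ell_j$. Hence

$$|\Pi_i-w|\le C_1\big(|z_i|+J^{-r-1}\big)\quad\text{on }Q. \tag{3.5}$$

We also have

$$|\Pi_i(y)-w(y)|\le CJ^{-r-1}\quad\text{if }y\in Q\text{ and }|z_i(y)|\le2\zeta(y). \tag{3.6}$$

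To prove this, suppose $a_j\le|z_i(y)|\le a_{j+1}$, and choose a constant $j_0$ such that $\ell_j\le ca_j/4$ for $j\ge j_0$. If $j<j_0$, the error is at most $C\ell_j\le CJ^{-r-1}$. If $j\ge j_0$, then (3.4) shows that the whole interpolation segment is at distance at least $ca_j/4$ from $\Sigma$. By (3.3), the error is at most

$$C\ell_j^{r+1}a_j^{-r}\le Ca_jj^{-r-1}=CZJ^{-r-1}.$$

*Step 3. Combining the graphs.* Define

$$\bar w=\max_{1\le i\le q}\big\{\Pi_i-2C_1(|z_i|-\zeta)\big\}. \tag{3.7}$$

On $Q$, every term is at most $w+CJ^{-r-1}$. This follows from (3.6) when $|z_i|\le2\zeta$, and from (3.5) otherwise. A term with $|z_i|=\zeta$ is at least $w-CJ^{-r-1}$. Thus $|\bar w-w|\le CJ^{-r-1}$ on $Q$.

*Step 4. The induction.* Let $p_0,\dots,p_r$ be the Lagrange basis for the nodes $0,1/r,\dots,1$. Define $\Psi(\tau,V)=\sum_{\nu=1}^rV_\nu p_\nu(\tau)$ on $[0,1]\times[-1,1]^r$. Extend $\Psi$ to $\mathbb R^{r+1}$ by composing it with the projection onto this box. Lemma 2.5 gives $[\Psi]<\infty$. Note that $\Psi=0$ for $\tau\le0$, and that $\Psi=V_r$ for $\tau\ge1$ and $V\in[-1,1]^r$.

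For a mesh interval $I=[a,a+\ell]$, put

$$V_{I,\nu}(x)=W(x,a+\nu\ell/r)-W(x,a)\in[-\ell,\ell].$$

Telescoping gives, on $Q$,

$$\Pi_i(y)=W(x,-Z)+\sum_{I=[a,a+\ell]}\ell\,\Psi\Big(\frac{z_i(y)-a}{\ell},\frac{V_I(x)}{\ell}\Big). \tag{3.8}$$

This sum has $2J$ terms, and $[\ell\Psi(\cdot/\ell)]=[\Psi]$.

The functions $\theta_i$ and $W(\cdot,z)$, with $\xi$ and $z$ as parameters, form semialgebraic families of uniformly Lipschitz functions of $n-1$ variables. Apply the induction hypothesis with exponent $1/(r+2)$. Each of them can then be approximated within $J^{-r-2}$ on $[-R,R]^{n-1}$ by a function of seminorm at most $CJ$.

Substitute these approximants into $z_i$, $\zeta$, (3.8) and (3.7). The resulting function $u$ differs from $\bar w$ by at most $CJ^{-r-1}$ on $Q$, and Lemma 2.5 gives $[u]\le CJ^2$. Taking $J$ of order $\sigma^{-1/(r+1)}$ completes the induction. □

**Lemma 3.4** Let $(w_\xi)$ be a semialgebraic family of 1-Lipschitz functions on $\mathbb R^m$, and let $R>0$ and $\varepsilon\in(0,1)$. There is $C$ with the following property. Whenever $|w_\xi|\le t\le1$ on $Q_R$, with $t>0$, some kernel $k$ on $Q_R$ satisfies

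$$|w_\xi(x)-w_\xi(y)|^2\le S_k(x,y),\qquad\|\nabla k\|\le Ct^{1-\varepsilon}\quad\text{on }Q_R .$$

**Proof.** Let $u_0=0$. For $j\ge1$, let $u_j$ be the approximant of Lemma 3.3 with $\sigma=2^{-j}t$. Then $f_j=u_{j+1}-u_j$ satisfies $|f_j|\le\eta_j:=2^{1-j}t$ on $Q_R$. Moreover, $f_j=a_j-b_j$, where $a_j,b_j$ are smooth and convex with Lipschitz constants at most $C(2^j/t)^\varepsilon$.

Set $k_j=\frac12f_j^2+\eta_j(a_j+b_j)$. On $Q_R$ we have $\|\nabla k_j\|\le C\eta_j(2^j/t)^\varepsilon$ and

$$\nabla^2k_j=\nabla f_j\nabla f_j^{\mathrm T}+(\eta_j+f_j)\nabla^2a_j+(\eta_j-f_j)\nabla^2b_j\succeq\nabla f_j\nabla f_j^{\mathrm T}.$$

Integration along a segment gives $|f_j(x)-f_j(y)|^2\le S_{k_j}(x,y)$. Since $w_\xi=\sum_jf_j$ on $Q_R$, the Cauchy–Schwarz inequality yields

$$|w_\xi(x)-w_\xi(y)|^2\le2\sum_{j\ge0}(j+1)^2S_{k_j}(x,y).$$

The series $k=2\sum_j(j+1)^2(k_j-k_j(0))$ converges in $C^1(Q_R)$ and has the required gradient bound. □

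**Lemma 3.5** Let Assumption A hold and fix $R>0$. Suppose that there are $N,C_0>0$ and $\delta\in(0,1]$ such that, for all $t\in(0,1]$ and $\omega>0$,

$$\{y\in Q_R:\operatorname{osc}(y,t)\ge\omega\}\ \text{ is covered by }N\text{ balls of radius }C_0t^{1+\delta}/\omega^2. \tag{3.9}$$

Then some kernel on $Q_R$ controls $\nabla g$.

**Proof.** It suffices to control each component $w=\partial_lg$. We split $w$ according to slope and amplitude, and we control each piece separately.

*Step 1. The decomposition.* The Lipschitz envelopes

$$w_\Lambda(y)=\min_{z\in Q_R}\{w(z)+\Lambda\|y-z\|\}$$

are $\Lambda$-Lipschitz on $\mathbb R^m$. As $\Lambda\to\infty$, they increase to $w$ uniformly on $Q_R$. Choose $\Lambda_0\ge1$ such that $\Lambda_0\ge2(\max_{Q_R}w-\min_{Q_R}w)$ and $w-w_{\Lambda_0}\le1$ on $Q_R$. For $\Lambda=2^j\Lambda_0$ and $\omega=2^{-n}$, with integers $j,n\ge0$, put

$$u_{\Lambda,\omega}=\min\big\{\omega,\ \max\{0,\ w_{2\Lambda}-w_\Lambda-\omega\}\big\}.$$

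Summing first over $\omega$ and then over $\Lambda$ gives

$$w=w_{\Lambda_0}+\sum_{\Lambda,\omega}u_{\Lambda,\omega}\quad\text{on }Q_R, \tag{3.10}$$

where the series has nonnegative terms.

Fix one piece $u=u_{\Lambda,\omega}$, and put $t=\omega/\Lambda\le1$. The function $u/(3\Lambda)$ is 1-Lipschitz and bounded by $t$. It belongs to a single semialgebraic family with parameters $(\Lambda,\omega)$. Lemma 3.4 with $\varepsilon=\delta/4$ gives a kernel $k$ on $Q_R$ such that

$$|u(x)-u(y)|^2\le S_k(x,y),\qquad\|\nabla k\|\le C\Lambda^2t^{1-\delta/4}. \tag{3.11}$$

*Step 2. The support of a piece.* Let $y\in Q_R$ and $u(y)>0$. Then $w(y)-w_\Lambda(y)>\omega$. Let $z$ attain $w_\Lambda(y)$, and put $r=\|y-z\|$. We obtain

$$w(y)-w(z)>\Lambda(t+r),$$

and hence $r\le1/2$. Let $\tau$ be the smallest of $t,2t,4t,\dots$ that is at least $r$. Then $\tau\le1$ and $\operatorname{osc}(y,\tau)\ge\Lambda\tau/2$.

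Apply (3.9) for each possible $\tau$, and use $\tau^{\delta-1}\le t^{\delta-1}$. It follows that $Q_R\cap\{u>0\}$ is covered by at most $N(1+\log_2(1/t))$ balls of radius

$$\ell=4C_0t^{\delta-1}\Lambda^{-2}.$$

Let $c_\nu$ be their centers, and define the smooth convex function

$$\psi(y)=\sum_\nu\sqrt{\ell^2+\|y-c_\nu\|^2}.$$

Then

$$\|\nabla\psi\|\le N\big(1+\log_2(1/t)\big),\qquad\nabla^2\psi\succeq\frac1{3\ell}I\ \text{ on }Q_R\cap\{u>0\}. \tag{3.12}$$

*Step 3. Control of a piece.* Consider a segment $s\mapsto y+se$ in $Q_R$, with $\|e\|=1$. Put $\varphi(s)=u(y+se)$ and $\kappa(s)=\langle\nabla k(y+se),e\rangle$. The function $\varphi$ is Lipschitz and nonnegative, and $\kappa$ is nondecreasing. By (3.11), $(\varphi')^2\le\kappa'$ almost everywhere. Also, $\varphi'=0$ almost everywhere on $\{\varphi=0\}$.

For any $A>0$ we have $|\varphi'|\le\frac A2(\varphi')^2+\frac1{2A}$. Using (3.12) where $\varphi>0$, we obtain, almost everywhere,

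$$|\varphi'|\le\frac A2\kappa'+\frac{3\ell}{2A}\langle\nabla^2\psi\,e,e\rangle .$$

The integral of $\kappa'$ is at most the increment of $\kappa$. Therefore the kernel

$$h_{\Lambda,\omega}=\frac A2k+\frac{3\ell}{2A}\psi$$

controls $u$ on $Q_R$. Choose $A=t^{\delta/2-1}\Lambda^{-2}$. By (3.11) and (3.12),

$$\|\nabla h_{\Lambda,\omega}\|\le Ct^{\delta/4}+Ct^{\delta/2}\big(1+\log_2(1/t)\big)\le C't^{\delta/4}.$$

Since $t\le2^{-j-n}$, these bounds are summable over $(j,n)$. Hence

$$\frac{\Lambda_0}2\|y\|^2+\sum_{\Lambda,\omega}\big(h_{\Lambda,\omega}(y)-h_{\Lambda,\omega}(0)\big)$$

converges in $C^1(Q_R)$. By (3.10), it is a kernel that controls $w$. □

We can now prove the main result.

**Theorem 3.1** Under Assumption A, the following statements are equivalent.

i) The function $g$ is D-admissible.

ii) For every $R>0$, $\Theta_R(t)=o(t)$ as $t\downarrow0$.

iii) For every $R>0$, there is $\delta>0$ such that $\Theta_R(t)=O(t^{1+\delta})$ as $t\downarrow0$.

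iv) For every $R>0$, the covering condition (3.9) holds with some constants $N,C_0,\delta$.

When they hold, the kernel can be chosen 1-strongly convex on $\mathbb R^m$, with $L=1$.

**Proof.** Lemma 3.2 shows that i) implies ii), and clearly iii) implies ii).

Assume ii), and apply Lemma 2.4 to $\phi=M_{i,R}^2$ with $\kappa=1$. Part ii) of that lemma gives iii). The set in (3.9) lies in the product over $i$ of the sets $\{s:M_{i,R}(s,t)^2\ge\omega^2\}$. Hence part i) of that lemma gives iv).

Assume iv). For each integer $n\ge2$, Lemma 3.5 provides a kernel $k_n$ that controls $\nabla g$ on $B_{n+2}$. It remains to glue these kernels. Let $\chi$ be smooth and convex, with $\chi(s)=\max\{0,s\}$ for $|s|\ge1$. The smooth maximum $a\vee b=b+\chi(a-b)$ is convex and nondecreasing in each variable. It equals $\max\{a,b\}$ when $|a-b|\ge1$.

Put $E_2=B_2$ and $\bar k_2=k_2$. For $n\ge3$, put $E_n=\{n-1\le\|y\|\le n\}$ and

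$$\bar k_n=0\vee\Big(k_n+A_n\big(\|y\|^2-(n-\tfrac32)^2\big)\Big).$$

For large $A_n$, this function vanishes on $B_{n-2}$, and on $E_n$ it equals $k_n$ plus a convex quadratic. Next, for $n\geq2$, put

$$h_n=\bar k_n\vee\Big(A_n'\big(\|y\|^2-(n+\tfrac12)^2\big)\Big).$$

For large $A'_n$, this function equals $\bar k_n$ on $B_n$ and equals the second argument on $B_{n+2}\setminus B_{n+1}$. It thus extends, by that quadratic, to a kernel on $\mathbb R^m$.

The sum $h=\frac12\|\cdot\|^2+\sum_{n\ge2}h_n$ is locally finite, so $h$ is a 1-strongly convex kernel. It satisfies the control inequality on every segment contained in some $E_n$. Every segment has a finite subdivision into such pieces, so Remark 2.1 gives i). □

For common classes of losses, the criterion reduces to a Hölder exponent.

**Theorem 3.2** Let Assumption A hold.

i) If on each bounded set $\nabla g$ is Hölder continuous of some order greater than $1/2$, then $g$ is D-admissible.

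ii) The converse holds if $g(y)=\phi(By)$ for a matrix $B$ with nontrivial null space. It also holds if $g(y)=g_1(y')+g_2(y'')$, where $y=(y',y'')$ and both blocks are nonempty.

**Proof.** A Hölder bound of order $\gamma>1/2$ on $Q_{R+1}$ gives $\Theta_R(t)=O(t^{2\gamma})=o(t)$. This proves i).

For ii), first let $e$ be a unit vector with $Be=0$, and choose $i$ with $e_i\ne0$. The function $\operatorname{osc}(\cdot,t)$ is constant along lines in the direction $e$. Hence

$$\Theta_{R+1}(t)\ge2|e_i|\operatorname{osc}(y,t)^2\qquad(y\in Q_R).$$

Theorem 3.1 iii) now gives a Hölder bound of order greater than $1/2$ on $Q_R$.

In the separable case, the oscillation of $\nabla g_1$ at $y'$ is at most $\operatorname{osc}((y',y''),t)$ for every $y''$. Take $i$ in the second block. For $y'$ with coordinates in $[-R,R]$, the square of this oscillation is then at most $\Theta_R(t)/(2R)$. The same argument applies to $g_2$, and Theorem 3.1 iii) finishes the proof. □

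In the plane, the criterion reduces to a Sobolev condition.

**Theorem 3.3** Let Assumption A hold with $m=2$. Then $g$ is D-admissible if and only if $g\in W^{2,2}_{\mathrm{loc}}(\mathbb R^2)$.

**Proof.** Suppose that $h$ controls $\nabla g$, and mollify both functions as in Lemma 3.2. Apply (3.1) to the two orthonormal eigenvectors of $\nabla^2\tilde h$, in both orders. For the Frobenius norm, this gives

$$\|\nabla^2\tilde g\|_F^2\le50\det\nabla^2\tilde h.$$

By convexity, $\nabla\tilde h$ is injective on the set where this determinant is positive. The area formula therefore gives

$$\int_{Q_R}\|\nabla^2\tilde g\|_F^2\le50\pi\max_{Q_{R+1}}\|\nabla h\|^2 .$$

The bound is independent of the mollifier, so $g\in W^{2,2}_{\mathrm{loc}}$.

Conversely, let $g\in W^{2,2}_{\mathrm{loc}}$. Its Hessian is semialgebraic on the open set of full measure where $g$ is $C^2$; set it equal to zero elsewhere. Let $\phi(s,t)$ be the length of

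$$\{y_2:\ (s,y_2)\in Q_{R+1},\ \|\nabla^2g(s,y_2)\|>1/t\}.$$

This function is bounded and semialgebraic, since the set is a union of boundedly many intervals. Square integrability gives $\int\phi(s,t)\,ds=o(t^2)$. Lemma 2.4 improves this to $O(t^{2+\delta})$. Hence $\nabla^2g\in L^q(Q_{R+1})$ for some $q>2$.

For $t\le1$, Morrey's inequality on discs of radius $t$ yields

$$M_{i,R}(s,t)^q\le Ct^{q-2}\int_{Q_{R+1}\cap\{|y_i-s|\le t\}}\|\nabla^2g\|^q\,dy .$$

Thus $\int M_{i,R}(s,t)^q\,ds\le Ct^{q-1}$. Hölder's inequality gives $\Theta_R(t)\le Ct^{2-2/q}=o(t)$, and Theorem 3.1 applies. □

**Example 3.1** Let $m\ge2$, let $p>1$ be rational, and let

$$g(y)=\sum_{j=1}^n|\langle a_j,y\rangle-b_j|^p,\qquad a_1\ne0 .$$

If $p>3/2$, then $g$ is D-admissible by Theorem 3.2 i). For the converse, take $y$ on the hyperplane $\langle a_1,y\rangle=b_1$. Convexity of the other terms gives

$$\langle\nabla g(y+v)-\nabla g(y),v\rangle\ge p|\langle a_1,v\rangle|^p,$$

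so $\operatorname{osc}(y,t)\ge ct^{p-1}$ there. The hyperplane contains a segment, and hence $\Theta_R(t)\ge c't^{2p-2}$ for large $R$. Therefore $g$ is D-admissible if and only if $p>3/2$.

Lemma 3.2 is local. After a translation and a dilation, it shows that for $p\le3/2$ no kernel exists on any open convex set meeting this hyperplane.

**Example 3.2** Let $a\ge1$ be an integer, let $p\in(1,2]$ be rational, and consider the convex $C^1$ function

$$g(y)=(y_1^{2a}+y_2^2)^{p/2}$$

on $\mathbb R^2$. It is smooth away from the origin and homogeneous of degree $ap$ under $(y_1,y_2)\mapsto(sy_1,s^ay_2)$. Among its second derivatives, $\partial_2^2g$ has the lowest degree, namely $ap-2a$. The Hessian is therefore locally square integrable exactly when $2(ap-2a)+1+a>0$. By Theorem 3.3,

$$g\text{ is D-admissible}\iff p>\frac32-\frac1{2a}.$$

For $a=1$, every $p\in(1,2]$ qualifies, so the converse in Theorem 3.2 needs some structural hypothesis.

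Now regard $(y_1^2+y_2^2)^{p/2}$, with $p\le3/2$, as a function on $\mathbb R^3$. It still belongs to $W^{2,2}_{\mathrm{loc}}$, but Theorem 3.2 ii) shows that it is not D-admissible. Thus adding an unused variable can destroy D-admissibility, and Theorem 3.3 does not extend to $m=3$.

**Remark 3.2** Some tameness of $g$ is necessary in Theorem 3.1. Let $m=1$, and let $g'$ be nowhere differentiable and Hölder of order $3/4$. Then $\Theta_R(t)=o(t)$, but no kernel exists, because control would force $g'$ to have locally bounded variation.

On the other hand, we used semialgebraicity only through Lemmas 2.1 and 2.2. These hold in every polynomially bounded o-minimal structure [15] [19], and so Theorems 3.1–3.3 hold there as well.

## 4. Conclusion

We have determined which $C^1$ semialgebraic functions have a D-Lipschitz gradient with respect to some $C^1$ kernel. The condition is $\Theta_R(t)=o(t)$ on every cube. It becomes Hölder continuity of the gradient of order greater than $1/2$ for rank-deficient and block-separable losses, and local square integrability of the Hessian in the plane. In dimension at least two, therefore, D-Lipschitz continuity is a real restriction compared with L-smooth adaptability, even for convex functions and with a free choice of kernel. Our kernels are built as infinite series, and we have not shown that they can be chosen semialgebraic.
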